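# On Auditing Social Network De-anonymizability: A Sharp Threshold for What the Data Owner Must Know

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the model of Ji, Li, Gong, Mittal and Beyah, the anonymized and auxiliary graphs are independent edge samples of an arbitrary network, at rates $s_a$ and $s_u$, and the attack minimizes their edge difference. We ask whether a data owner who holds only a rate-$r$ sample can decide if this attack de-anonymizes everyone. We consider constant rates, minimum degree at least a large constant times $\ln n$, and an arbitrarily small tolerance in $s_u$. The owner must distinguish attack failure probability at most $e^{-\sqrt{\ln n}}$ from failure probability at least $1/2$. With unlimited computation, this is possible on all such networks if and only if**

$$\frac r{1-r}\ \ge\ \max\{\sqrt{2\lambda},\ \lambda\},\qquad \lambda=\frac{s_a}{1-s_a}\cdot\frac{s_u}{1-s_u}.$$

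**The condition always fails when $r=s_a=s_u$. In that case we construct two random networks whose released graphs are asymptotically indistinguishable. One is perfectly de-anonymized without seeds. In the other, no seedless attack identifies any user with probability above $1/2$.**

## I. Introduction

A social graph stripped of names can often be re-identified by matching it to another graph on the same users [2]. Ji, Li, Gong, Mittal and Beyah [1] model the two graphs as edge samples of an arbitrary underlying network. They call the network perfectly de-anonymizable when the true mapping uniquely minimizes the edge difference. They propose structural conditions for this event and recommend them to data owners as a check before publication.

These conditions concern the underlying network of true relationships, of which the owner has only a sample. This puts a limit on every improvement of [1]: *how much of a network must one see before any criterion can say whether it is de-anonymizable?*

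**Contributions:** We determine this limit for the edge-difference attack, at constant rates and minimum degree at least $C\ln n$. Definition 1 states the decision problem precisely.

(i) We prove a comparison theorem for all networks of this minimum degree. Up to an arbitrarily small slack, it shows that the two sampling rates matter only through the product $\lambda$ of their odds (Theorems 1 and 2).

(ii) We give an exponential-time test that works whenever $r/(1-r)\ge\max\{\sqrt{2\lambda},\lambda\}$, for every seed set (Theorem 3). It needs strictly less data than simulating the attack by splitting the sample.

(iii) Two constructions, one for each term of the maximum, show that no test works below this rate. They tolerate $n^\gamma$ seeds for a constant $\gamma>0$ (Theorem 4).

(iv) It follows that the released graph alone suffices exactly when $s_u\le\min\{1/2,\ s_a/(2-s_a)\}$ (Corollary 2).

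## II. Related Work

### A. Quantification of De-anonymizability

Pedarsani and Grossglauser [3] introduced the sampling model for Erdős–Rényi networks. Cullina and Kiyavash [4] and Wu, Xu and Yu [5] obtained increasingly sharp thresholds, and Fraiman and Nisenzon [6] recently studied exact recovery with seeds. Lyzinski and Sussman [7] and Lee et al. [8] give sufficient conditions in heterogeneous models. These results are stated in terms of the parameters of the generating model.

The general conditions of [1] use edge counts and densities. Their proofs treat the image of a moved edge as an edge with probability given by a density. This step fails for some fixed networks, for example when the mapping is an automorphism. We use the model and the attack of [1], but none of its theorems.

### B. Estimating Risk from a Sample

The closest question that we know concerns tabular data. Camerlenghi, Favaro, Naulet and Panero [9] find the order of the smallest sampling fraction from which one can estimate how many sampled records are unique in the population. Romanini, Lehmann and Kivelä [10] assess the uniqueness of neighborhoods from network statistics. Our baseline, splitting one sample into two, is a form of data thinning [11].

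### C. Techniques

Our comparison uses the interpolation and cavity methods of spin glass theory [12][13], in the soft-maximum form that Chatterjee used for the Sudakov–Fernique inequality [14]. Our rigidity lemma is a variant of the robust asymmetry of random graphs [15]. The first construction hides a period, as in Simon's problem [16]. The second has the two-level structure of Derrida's generalized random energy model [17]. Indistinguishability is proved by the truncated second moment method [18].

To our knowledge, the auditing problem, the test, and the threshold are new.

## III. System Model, Assumption, and Definition

**Data Model.** The network $G=(V,E)$ is a fixed simple graph on $n$ users. A *rate-$s$ sample* keeps each edge independently with probability $s$. The anonymized and auxiliary graphs are independent samples at rates $s_a$ and $s_u$. Their indicator vectors, indexed by pairs of users, are $A$ and $B$. All rates are constants in $(0,1)$. We write

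$$\omega(x)=\frac x{1-x},\qquad \lambda=\omega(s_a)\,\omega(s_u),$$

and call $v=\lambda^{-1/2}$ the *noise level*. "A.a.s." means with probability $1-o(1)$ as $n\to\infty$.

**De-anonymization.** The anonymized graph is released under uniformly random pseudonyms. For the analysis, we label users so that the true mapping is the identity $\sigma_0$. Given seeds $S\subseteq V$, let $\mathcal F_S$ be the set of permutations other than $\sigma_0$ that fix every seed. Up to a factor of two, the edge difference of [1] is $\Delta_\sigma=\sum_e|A_e-B_{\sigma e}|$. Put

$$\mathrm{fail}(G,S;s_a,s_u)=\Pr(\Delta_\sigma\le\Delta_{\sigma_0}\text{ for some }\sigma\in\mathcal F_S).$$

**Auditing.** The owner knows $S$, the rates, and a labeled rate-$r$ sample with indicator vector $O$. An owner who holds only the graph to be released has $r=s_a$.

**Definition 1.** Let $\delta_n=e^{-\sqrt{\ln n}}$, and let $\eta>0$ satisfy $s_u\pm\eta\in(0,1)$. The pair $(G,S)$ is

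- *vulnerable* if $\mathrm{fail}(G,S;s_a,s_u-\eta)\le\delta_n$;
- *resistant* if $\mathrm{fail}(G,S;s_a,s_u+\eta)\ge1/2$.

The rates $(s_a,s_u)$ are *auditable at rate $r$* if, for every such $\eta$, there are a constant $C$ and a randomized test of $(O,S)$ with the following property. Uniformly over vulnerable or resistant pairs with minimum degree at least $C\ln n$, the test a.a.s. reports the correct class.

Every polynomially small failure probability, such as the $1/n^2$ sought in [1], is eventually below $\delta_n$.

**Measuring $\sigma$.** We count the moved edges, the lost edges, and the edges on which two mappings disagree:

$$m_\sigma=|\{e\in E:\sigma e\ne e\}|,\qquad c_\sigma=|\{e\in E:\sigma e\notin E\}|,\qquad \rho(\sigma,\tau)=|\{e\in E:\sigma e\ne\tau e\}|.$$

## IV. Auditing above the Threshold

### A. Splitting based Auditing

Suppose that $r\ge s_a+s_u-s_as_u$. The owner can put each observed edge into both of two new graphs, only the first, or only the second, with respective probabilities $s_as_u/r$, $s_a(1-s_u)/r$ and $s_u(1-s_a)/r$. The result has the law of $(A,B)$, so the owner can simulate the attack. In terms of odds, splitting requires

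$$\omega(r)\ge\omega(s_a)+\omega(s_u)+\lambda.$$

### B. Comparison on Arbitrary Networks

The owner can do better, because it is enough to reproduce the leading second moments of the attack's noise.

**Definition 2.** Let $(\xi_e)_{e\in E}$ be independent labels, each taking finitely many values. A *standard field* is a family

$$N_\sigma=\sum_{e\in E:\ \sigma e\in E\setminus\{e\}}K_{e,\sigma e}+\sum_{e\in E}I_e(\sigma),$$

$$I_e(\sigma)=D_e\mathbf 1[\sigma e\ne e]+H_e\mathbf 1[\sigma e\notin E]+H'_e\mathbf 1[\sigma^{-1}e\notin E].$$

Here $D_e,H_e,H_e'$ are centered functions of $\xi_e$, and $K_{e,f}$ is a function of $(\xi_e,\xi_f)$. All are bounded by a fixed constant, and

$$\mathbb E[K_{e,f}\mid\xi_e]=\mathbb E[K_{e,f}\mid\xi_f]=0,\qquad \mathbb EK_{e,f}^2=\mathbb ED_e^2=1,\qquad \mathbb E[K_{e,f}K_{f,e}]=0.$$

A *score with noise level $v$* is a family $X_\sigma=vN_\sigma-c_\sigma$ with $N$ standard.

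One example is the *sign field* $N^*$, in which all $K_{e,f}$ and $D_e$ are independent uniform signs and $H=H'=0$. To realize it, let $\xi_e$ consist of independent signs $D_e$, $(x_{e,f})_f$ and $(y_{e,f})_f$, and set $K_{e,f}=x_{e,f}\,y_{f,e}$.

The attack gives another. For $e\in E$, put $a_e=A_e/s_a-1$ and $b_e=B_e/s_u-1$. These have variances $1/\omega(s_a)$ and $1/\omega(s_u)$. Expanding

$$Z_\sigma:=\frac{\Delta_{\sigma_0}-\Delta_\sigma}{2s_as_u}=\frac1{s_as_u}\sum_eA_e(B_{\sigma e}-B_e)$$

shows that $Z$ is a score with noise level $v=\lambda^{-1/2}$, where

$$vK_{e,f}=a_eb_f,\qquad vD_e=-a_eb_e,\qquad vH_e=-a_e,\qquad vH'_e=-b_e.\tag{1}$$

The attack fails exactly when $Z_\sigma\ge0$ for some $\sigma\in\mathcal F_S$.

Below, constants may depend on the rates, the noise levels and the bound in Definition 2. They never depend on the network or on the family of permutations. Proofs not given in the text are in the Appendix.

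**Theorem 1.** *Let $X,X'$ be scores with noise levels $0<v<v'$. There are constants $\kappa,\zeta\in(0,1)$ and $C$ such that, if $n$ is large and $G$ has minimum degree at least $C\ln n$, every nonempty family $\mathcal F$ of permutations satisfies*

$$\mathbb E\max_{\mathcal F}X_\sigma\le\kappa\,\mathbb E\max_{\mathcal F}X'_\sigma-\zeta\min_{\mathcal F}c_\sigma+\frac1n.$$

The next theorem passes from expectations to probabilities. Put $\ell=(\ln n)^{1/5}$.

**Theorem 2.** *In the setting of Theorem 1, let $\sigma_0\notin\mathcal F$ and fix $a>0$.*

*(i) If $\Pr(\max_{\mathcal F}X'_\sigma\ge0)\le\delta_n$, then a.a.s. $X_\sigma<-a\ell\sqrt{m_\sigma}$ for all $\sigma\in\mathcal F$.*

*(ii) If $\Pr(\max_{\mathcal F}X_\sigma\ge0)\ge1/2$, then a.a.s. $X'_\sigma\ge-a\ell\sqrt{m_\sigma}$ for some $\sigma\in\mathcal F$.*

Applying (i) to two attacks gives an exchange rate between the two samples.

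**Corollary 1.** *Let $\omega(s_a)\omega(s_u)<\omega(s_a')\omega(s_u')$. On networks of minimum degree at least $C\ln n$, for a suitable $C$, $\mathrm{fail}(G,S;s_a,s_u)\le\delta_n$ implies $\mathrm{fail}(G,S;s_a',s_u')=o(1)$.*

### C. Auditing by Self-matching

Let $v=\lambda^{-1/2}$ and $w=1/\omega(r)$. The condition $\omega(r)\ge\max\{\sqrt{2\lambda},\lambda\}$ is equivalent to

$$2w^2\le v^2\qquad\text{and}\qquad w\le v^2.\tag{2}$$

Both inequalities arise from matching $O$ against itself. An exchanged pair of edges contributes quadratic noise of variance $4w^2$ for the owner, against $2v^2$ for the attacker. A moved edge contributes a further variance $w$, against $v^2$. Under (2), the owner can add noise to make up both differences.

The owner draws independent uniform signs $\varepsilon_e,\varepsilon_e'$ and sets

$$x_e=\frac{O_e\varepsilon_e}{\sqrt r},\qquad y_e=\frac{O_e\varepsilon'_e}{\sqrt r},\qquad\alpha_\pm=\frac{v\pm\sqrt{v^2-2w^2}}2,$$

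$$T_\sigma=\sum_{e:\ \sigma e\ne e}\Big(\frac{O_eO_{\sigma e}}{r^2}-\frac{O_e}r+\alpha_+x_ey_{\sigma e}-\alpha_-y_ex_{\sigma e}+\sqrt{v^2-w}\;x_e\Big).$$

The sum runs over pairs of users, so it uses no knowledge of $E$. Let $\hat m_\sigma$ be the number of observed edges moved by $\sigma$.

**Test.** Report "vulnerable" if $T_\sigma<-\ell\sqrt{\hat m_\sigma}$ for every $\sigma\in\mathcal F_S$. Otherwise report "resistant".

**Theorem 3.** *If $\omega(r)\ge\max\{\sqrt{2\lambda},\lambda\}$, this test satisfies Definition 1.*

## V. Impossibility below the Threshold

### A. A Rigid Scaffold

Let $Q$ be a large power of two, let $\Gamma=\mathbb F_2^{\log_2Q}$, and let $1\le L\le Q$. The users form $L$ *blocks* $\{i\}\times[Q^2]\times\Gamma$, each of size $n_0=Q^3$. The group $\Gamma^L$ acts by translating the last coordinate separately in each block. We write $(i,g)$ for the permutation that translates block $i$ by $g$ and fixes all other users.

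A pair of users is *admissible* if its ends lie in the same block but in different orbits. The group $\Gamma$ acts freely on the admissible pairs of each block. The *distance* between two permutations is the number of users on which they differ.

**Lemma 1.** *For large $Q$, there is a $\Gamma^L$-invariant set $E_0$ of admissible pairs with all degrees $(1/2+o(1))n_0$ and the following property. Every permutation at distance $j$ from $\Gamma^L$ maps at least $jn_0/40$ edges of $E_0$ outside $E_0$.*

Put $m=n_0^2/4$ and $R=\sqrt{2m\ln Q}$. Each block has $(1+o(1))m$ edges. For a constant *level* $\theta>0$, let $p=\theta R/m$. We thin each block in one of two ways.

- *Independent thinning* deletes each edge independently with probability $p$.
- *Symmetric thinning* picks a uniform $h\in\Gamma\setminus\{0\}$ and deletes each pair of edges $\{e,he\}$ independently with probability $p$.

Deleted edges are called *holes*. The resulting network $G$ is *typical* if every user meets at most $Q$ holes, and $c_{(i,g)}=(\theta+o(1))R$ whenever $g\ne0$ and block $i$ was thinned independently at level $\theta$.

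**Lemma 2.** *The network $G$ is a.a.s. typical. For typical $G$ and an attack with noise level $v$, the following hold.*

*(i) If all blocks are thinned independently at level $\theta>v$, and $L\le Q^{\gamma_0}$ for a small constant $\gamma_0>0$, then $\mathrm{fail}\le Q^{-\Omega(1)}$.*

*(ii) If moreover $\theta>2v$, the same holds for $L=Q$.*

*(iii) If a seedless block is thinned independently at level $\theta'<v$, then $\mathrm{fail}=1-o(1)$.*

*(iv) If $k$ seedless blocks are thinned symmetrically, then $\mathrm{fail}\ge1-2^{-k}$.*

### B. Two Indistinguishable Pairs

In both constructions, $G_1$ thins every block independently at level $\theta$.

**Hidden symmetry.** Here $L$ is a small power of $Q$, and $\theta$ is slightly above $v$. The network $G_2$ thins every block symmetrically at level $\theta$, with independent choices in different blocks.

**Hidden weak block.** Here $L=Q$, and $\theta$ is slightly above $2v$. The network $G_2$ is generated like $G_1$, except that one uniformly chosen block has a level $\theta'$ slightly below $v$.

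**Theorem 4.** *Let $\omega(r)<\max\{\sqrt{2\lambda},\lambda\}$. There are $\eta,\gamma>0$ and, for infinitely many $n$, random networks $G_1,G_2$ on the same $n$ users with the following properties.*

*(i) The laws of their rate-$r$ samples have total variation distance $o(1)$.*

*(ii) Fix any $S$ with $|S|\le n^\gamma$. A.a.s. both networks have minimum degree at least $n^{3/4}/3$ and, for $s\in\{s_u-\eta,\ s_u,\ s_u+\eta\}$,*

$$\mathrm{fail}(G_1,S;s_a,s)\le n^{-\gamma},\qquad\mathrm{fail}(G_2,S;s_a,s)=1-o(1).$$

*(iii) If $\omega(r)<\sqrt{2\lambda}$, then $G_2$ can be chosen to have an automorphism of order two that fixes the seeds and moves $n-o(n)$ users (all users if $S=\emptyset$). No attack, even one that knows $G_2$, identifies a given moved user with probability above $1/2$.*

By (i), every test behaves almost identically on the two networks. By (ii), a correct test must answer differently. Together with Theorem 3, this gives the threshold.

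**Theorem 5.** *The rates $(s_a,s_u)$ are auditable at rate $r$ if and only if $\omega(r)\ge\max\{\sqrt{2\lambda},\lambda\}$.*

For $r=s_a$, the condition reads $\omega(s_u)\le\min\{\omega(s_a)/2,\ 1\}$.

**Corollary 2.** *The rates $(s_a,s_u)$ are auditable from the released graph alone if and only if $s_u\le\min\{s_a/(2-s_a),\ 1/2\}$.*

### C. Auditing with Error Toleration

For $(1-\epsilon)$-de-anonymization with fixed $\epsilon\in(0,1)$, restrict $\mathcal F_S$ to permutations that move more than $\epsilon n$ users. Theorem 3 holds with the same proof, since Theorem 2 allows any family.

In Theorem 4(iii), $G_1$ remains vulnerable. The automorphism of $G_2$ lies in the restricted family and has $Z_\sigma\ge0$ with probability at least $1/2$, by the proof of Lemma 2(iv). Thus $G_2$ remains resistant.

The threshold for $\omega(r)$ is therefore again $\sqrt{2\lambda}$ when $\lambda\le2$. For $\lambda>2$ we only place it between $\sqrt{2\lambda}$ and $\lambda$.

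## VI. Evaluation of the Threshold

Table I evaluates Theorem 5 for $s_a=s_u=s$, the case treated in [1]. Hidden symmetry is the binding obstruction for $s\le2-\sqrt2$, and the hidden weak block is binding for larger $s$.

TABLE I. SAMPLING RATE $r$ THAT THE OWNER NEEDS.

| $s$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Necessary and sufficient | 0.136 | 0.377 | 0.586 | 0.845 | 0.988 |
| Splitting | 0.190 | 0.510 | 0.750 | 0.910 | 0.990 |

## VII. Discussion, Limitations, and Future Work

**Discussion.** Ji et al. suggest refining their conditions with global features such as centralities and distances to seeds. Theorem 4 limits all such refinements at once. When $s_a=s_u$, no statistic of the released graph can separate all perfectly de-anonymizable networks from those in which every user has an exact double. A criterion that is both necessary and sufficient requires additional data or assumptions on the network.

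**Limitations.** (i) The test searches over permutations, as the attack does, so it is not efficient. (ii) The answer "resistant" concerns the edge-difference attack and does not certify privacy against other attacks. (iii) The lower bound uses specially constructed networks of polynomial degree, and real datasets may be easier to audit.

**Future Work.** The threshold remains open for minimum degree below $C\ln n$, for a constant fraction of random seeds, and for error toleration with $\lambda>2$.

## VIII. Conclusion

In the sense of Definition 1, an owner can audit perfect de-anonymizability exactly when the odds of its sampling rate reach $\max\{\sqrt{2\lambda},\lambda\}$. At or above this value, matching the sample against itself with added noise suffices. Below it, a symmetry or a weak block can decide the outcome of the attack while remaining undetectable in the sample.

## Appendix

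We use the Chernoff, Bernstein and McDiarmid inequalities. We also use the moderate deviation estimate for a sum $\Sigma_k$ of $k$ independent uniform signs [20]:

$$\Pr(\Sigma_k\ge t\sqrt k)=e^{-(1+o(1))t^2/2}\qquad(t\to\infty,\ t=o(\sqrt k)).\tag{3}$$

At most $n^j$ permutations lie at distance $j$ from a given one. If $G$ has minimum degree $d$, then

$$\rho(\sigma,\tau)\ge(d-1)\,\mathrm{dist}(\sigma,\tau)/2.\tag{4}$$

Indeed, when $\sigma x\ne\tau x$, an edge $\{x,y\}$ has the same image under both permutations only if $\sigma y=\tau x$.

**Lemma 3.** *Let $X$ be a score and let $F=\max_{\mathcal F}X_\sigma$, where $m_\sigma\le M$ on $\mathcal F$. Then*

$$\Pr(|F-\mathbb EF|\ge t\sqrt M)\le O(1)\,e^{-\Omega(t^2)}.$$

*Proof.* Talagrand's inequality [19] states that, for independent labels and any event $\mathcal A$,

$$\Pr(\mathcal A)\Pr(d_T(\xi,\mathcal A)\ge t)\le e^{-t^2/4},\qquad d_T(\xi,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\xi'\in\mathcal A}\sum_{e:\ \xi_e\ne\xi_e'}\alpha_e.$$

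Each $X_\sigma$ depends only on the labels of its moved edges, and one label changes it by at most a constant $b$. Take $\mathcal A=\{F\le z\}$, and put $\alpha_e=M^{-1/2}$ on the moved edges of a maximizer. This gives

$$\Pr(F\le z)\Pr(F\ge z+bt\sqrt M)\le e^{-t^2/4}\quad\text{for all }z.$$

The claim follows with the median in place of the mean. Integrating the tails shows that the two differ by $O(\sqrt M)$. □

For a probability measure $\mu$ on permutations, $\langle\cdot\rangle$ denotes the average over independent $\sigma,\tau\sim\mu$.

**Lemma 4.** *Let $N$ be standard, let $0<\beta\le1$ and $0\le u=O(1)$, and let $\phi_\sigma$ be arbitrary real numbers. If $\mu(\sigma)\propto e^{\beta(uN_\sigma+\phi_\sigma)}$ on $\mathcal F$, then, uniformly in $\phi$,*

$$\mathbb E\langle N_\sigma\rangle=\beta u\Big[(1+O(\beta))\,\mathbb E\langle\rho\rangle+O(\mathbb E\langle c_\sigma\rangle)\Big].$$

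*Proof.* Set $K_{e,f}=0$ unless $e$ and $f$ are distinct edges. We first show that

$$\mathbb E(N_\sigma-N_\tau)^2=2\rho(\sigma,\tau)+O(c_\sigma+c_\tau).\tag{5}$$

The variables $K_{e,f}$, over ordered pairs of distinct edges, are orthonormal. They are also orthogonal to every function of one label. Hence the variables

$$K_{e,\sigma e}-K_{e,\tau e}+I_e(\sigma)-I_e(\tau),\qquad e\in E,$$

are orthogonal. If $\sigma^{\pm1}e$ and $\tau^{\pm1}e$ all lie in $E$, the variable for $e$ has variance $2\cdot\mathbf 1[\sigma e\ne\tau e]$. There are at most $2(c_\sigma+c_\tau)$ other edges, and each contributes $O(1)$. This proves (5).

Now define

$$U_e(\sigma)=\tfrac12(K_{e,\sigma e}+K_{\sigma^{-1}e,e})+I_e(\sigma),\qquad \tilde U_e(\sigma)=K_{e,\sigma e}+K_{\sigma^{-1}e,e}+I_e(\sigma).$$

Then $N_\sigma=\sum_eU_e(\sigma)$, and $N_\sigma-\tilde U_e(\sigma)$ does not depend on $\xi_e$. Moreover, $U_e(\sigma)$ has mean zero given all labels other than $\xi_e$.

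Let $\mu_{e,t}\propto\mu\,e^{-(1-t)\beta u\tilde U_e}$ for $0\le t\le1$. Since $\mu_{e,0}$ does not depend on $\xi_e$, the $\mu_{e,0}$-average of $U_e$ has expectation zero. The derivative in $t$ of the $\mu_{e,t}$-average is $\beta u\,\mathrm{Cov}_{\mu_{e,t}}(U_e,\tilde U_e)$. Therefore

$$\mathbb E\langle U_e\rangle=\frac{\beta u}2\int_0^1\sum_{\sigma,\tau}\mathbb E\big[\mu_{e,t}(\sigma)\mu_{e,t}(\tau)Y_e\big]\,dt,\tag{6}$$

where $Y_e=(U_e(\sigma)-U_e(\tau))(\tilde U_e(\sigma)-\tilde U_e(\tau))$.

Fix $e,\sigma,\tau$. The variable $Y_e$ is bounded and depends on at most five labels. Define $\nu$ like $\mu$, after deleting from every $N_\pi$ all terms that involve these labels. This changes each $N_\pi$ by $O(1)$, so both $\mu$ and $\mu_{e,t}$ equal $e^{O(\beta)}\nu$ pointwise. Since $\nu$ is independent of $Y_e$,

$$\mathbb E[\mu_{e,t}(\sigma)\mu_{e,t}(\tau)Y_e]=\mathbb E[\mu(\sigma)\mu(\tau)]\,(\mathbb EY_e+O(\beta)).$$

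The variable $Y_e$ vanishes unless $\sigma e\ne\tau e$ or $\sigma^{-1}e\ne\tau^{-1}e$. At most $2\rho(\sigma,\tau)+c_\sigma$ edges satisfy this, and only they incur the error $O(\beta)$. Finally,

$$\sum_e\mathbb EY_e=\sum_e\mathbb E[(U_e(\sigma)-U_e(\tau))(N_\sigma-N_\tau)]=\mathbb E(N_\sigma-N_\tau)^2.$$

Sum (6) over $e$ and apply (5). □

***Proof of Theorem 1:*** Write $X=vN-c$ and $X'=v'N'-c$, and take $N,N'$ independent. Choose $\zeta>0$ such that $\kappa:=(1+2\zeta)v/v'\le1-3\zeta$. Put

$$X_\sigma(t)=v\sqrt{1-t}\,N_\sigma+(1+\zeta)v\sqrt t\,N'_\sigma-(1-\zeta t)c_\sigma,\qquad f(t)=\frac1\beta\,\mathbb E\ln\sum_{\mathcal F}e^{\beta X_\sigma(t)}.$$

Let $\mu\propto e^{\beta X(t)}$. Apply Lemma 4 to each field, conditionally on the other. For $0<t<1$,

$$f'(t)=\frac{\beta v^2}2\big((1+\zeta)^2-1+O(\beta)\big)\mathbb E\langle\rho\rangle+(\zeta+O(\beta))\,\mathbb E\langle c_\sigma\rangle.$$

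Fix a sufficiently small constant $\beta$, so that $f'\ge0$. From now on $\mu$ is the measure at $t=1$, and $\mathrm{Ent}(\mu)$ is its Shannon entropy. Then

$$\mathbb E\max_{\mathcal F}X_\sigma\le f(0)\le f(1)=\mathbb E\langle X_\sigma(1)\rangle+\beta^{-1}\mathbb E\,\mathrm{Ent}(\mu).\tag{7}$$

For each $\tau$,

$$\sum_\sigma n^{-2\,\mathrm{dist}(\sigma,\tau)}\le1+\sum_{j\ge2}n^{-j}\le1+2n^{-2}.$$

Nonnegativity of relative entropy, averaged over $\tau\sim\mu$, and (4) give

$$\mathrm{Ent}(\mu)\le2\ln n\,\langle\mathrm{dist}\rangle+2n^{-2}\le\frac{4\ln n}{d-1}\langle\rho\rangle+2n^{-2}.$$

Next, $\mathbb E\langle N'_\sigma\rangle\ge0$. Indeed, it is nondecreasing in the coefficient of $N'$ and vanishes when that coefficient is zero. Since $\beta$ is now a small fixed constant, Lemma 4 gives

$$\mathbb E\langle\rho\rangle=O\big(\mathbb E\langle vN'_\sigma+c_\sigma\rangle\big).$$

For large $C$ and $n$, the entropy term in (7) is therefore at most $\zeta\,\mathbb E\langle vN'_\sigma+c_\sigma\rangle+1/n$. Hence

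$$f(1)\le\mathbb E\langle(1+2\zeta)vN'_\sigma-(1-2\zeta)c_\sigma\rangle+\frac1n\le\mathbb E\langle\kappa X'_\sigma-\zeta c_\sigma\rangle+\frac1n.$$

The theorem follows. □

***Proof of Theorem 2:*** Split $\mathcal F$ into $O(\ln n)$ nonempty classes $\mathcal F_M=\{\sigma\in\mathcal F:M/2<m_\sigma\le M\}$, where $M$ is a power of two.

(i) We first bound $c_\sigma$ from below for each $\sigma\in\mathcal F$. By (4), $m_\sigma\ge d-1\ge\ln n$. We have

$$\mathbb E(v\Sigma_{m_\sigma}-c_\sigma)_+\le\mathbb E(vN^*_\sigma-c_\sigma)_+\le\mathbb E(X'_\sigma)_++\frac1n=O(\sqrt{m_\sigma\delta_n}).$$

The first step is Jensen's inequality, averaging out the $K$ terms. The second is Theorem 1 for the family $\{\sigma_0,\sigma\}$. The last is Cauchy–Schwarz, using $(X'_\sigma)_+\le v'|N'_\sigma|\,\mathbf 1[X'_\sigma\ge0]$ and (5).

Let $t=\frac12(\ln n)^{1/4}$. If $c_\sigma\le v(t-1)\sqrt{m_\sigma}$, then by (3) the left side is at least $v\sqrt{m_\sigma}\,\delta_n^{1/8+o(1)}$. This is a contradiction, so

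$$c_\sigma=\Omega\big((\ln n)^{1/4}\sqrt{m_\sigma}\big).$$

On each class, $\max X'_\sigma<0$ with probability at least $1/2$. Lemma 3 gives $\mathbb E\max_{\mathcal F_M}X'_\sigma\le O(\sqrt M)$. By Theorem 1,

$$\mathbb E\max_{\mathcal F_M}X_\sigma\le-\Omega\big((\ln n)^{1/4}\sqrt M\big).$$

By Lemma 3, this maximum reaches $-a\ell\sqrt M$ with probability at most $e^{-\Omega(\sqrt{\ln n})}$. A union bound over the classes finishes the proof.

(ii) Some class has $\Pr(\max_{\mathcal F_M}X_\sigma\ge0)=\Omega(1/\ln n)$. By Lemma 3,

$$\mathbb E\max_{\mathcal F_M}X_\sigma\ge-O(\sqrt{M\ln\ln n}).$$

Theorem 1 gives a bound of the same form for $X'$. Since $\sqrt{\ln\ln n}=o(\ell)$, Lemma 3 shows that a.a.s. $\max_{\mathcal F_M}X'_\sigma\ge-a\ell\sqrt{M/2}$. As $m_\sigma>M/2$ on this class, the claim follows. □

***Proof of Theorem 3:*** For $e\in E$, let $o_e=O_e/r-1$ and $\xi_e=(O_e,\varepsilon_e,\varepsilon_e')$. Expanding the definition gives $T_\sigma=vN_\sigma-c_\sigma$, with

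$$vK_{e,f}=o_eo_f+\alpha_+x_ey_f-\alpha_-y_ex_f,\qquad vD_e=o_e+\sqrt{v^2-w}\,x_e,\qquad vH_e=vH'_e=-o_e.$$

The variables $o_e,x_e,y_e$ are bounded, centered and uncorrelated, with variances $w,1,1$. Thus $K_{e,f}$ has mean zero given either label, and $\mathbb ED_e^2=1$. Also,

$$v^2\,\mathbb EK_{e,f}^2=w^2+\alpha_+^2+\alpha_-^2=v^2,\qquad v^2\,\mathbb E[K_{e,f}K_{f,e}]=w^2-2\alpha_+\alpha_-=0.$$

So $T$ is a score with noise level $v$.

We always have $\hat m_\sigma\le m_\sigma$. By (4) and Chernoff's inequality, the probability that some $\sigma$ has $\hat m_\sigma<rm_\sigma/2$ is at most $\sum_{j\ge2}n^je^{-r(d-1)j/16}$. This is $o(1)$ for large $C$.

The attack at rates $(s_a,s_u-\eta)$ has noise level above $v$. If $(G,S)$ is vulnerable, apply Theorem 2(i) with $X=T$, $X'=Z$ and $a=1$. The test a.a.s. reports "vulnerable".

The attack at rates $(s_a,s_u+\eta)$ has noise level below $v$. If $(G,S)$ is resistant, apply Theorem 2(ii) with $X=Z$, $X'=T$ and $a=\sqrt{r/2}$. The test a.a.s. reports "resistant". □

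***Proof of Lemma 1:*** Include each orbit of admissible pairs independently with probability $1/2$. The $n_0-Q$ admissible pairs at a user lie in distinct orbits, so Chernoff's inequality gives the degree condition a.a.s.

Let $\sigma$ have distance $j\ge1$ from $\Gamma^L$. Say that a user $x$ has *type* $g$ if $\sigma x=gx$. A user may have no type. A nearest element of $\Gamma^L$ uses a most frequent type in each block. Thus each of the $j$ users $x$ on which it differs from $\sigma$ shares a type with at most $n_0/2$ users of its block.

If $\sigma$ maps an admissible pair $\{x,y\}$ into its own orbit, then either $x$ and $y$ share a type or $y\in\Gamma\sigma x$. Hence at least $j(n_0/2-2Q)/2$ admissible pairs leave their orbits. Choose $k=\lceil jn_0/5\rceil$ of them.

Each chosen pair $e$ satisfies $e\in E_0$ and $\sigma e\notin E_0$ with probability at least $1/4$. An orbit affects at most $2Q$ of these $k$ events, and each event depends on at most two orbits. The squared influences therefore sum to at most $4Qk$. By McDiarmid's inequality, fewer than $k/8$ events occur with probability at most

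$$e^{-k/(128Q)}=e^{-\Omega(jQ^2)}.$$

There are at most $Q^Ln^j=e^{O(jQ\ln Q)}$ choices of $\sigma$. A union bound completes the proof. □

***Proof of Lemma 2:*** *Typicality.* Under either thinning, the number of holes at a user is binomial with mean $O(\sqrt{\ln Q})$. A.a.s. it is at most $Q$ for every user. Also a.a.s., every block thinned independently at level $\theta$ has $(\theta+o(1))R$ holes.

The quantity $c_{(i,g)}$ counts the holes $e$ of block $i$ for which $ge$ is not a hole. Over all independently thinned blocks and all $g\ne0$, the expected number of cases in which both are holes is $O(LQmp^2)=O(Q^2\ln Q)=o(R)$. Markov's inequality gives typicality.

*Reduction to translations.* Let $\sigma$ have distance $j\ge1$ from $\Gamma^L$, and let $\tau\in\Gamma^L$ be nearest to it. In

$$c_\sigma-c_\tau=\sum_e\mathbf 1[e\in E]\,\big(\mathbf 1[\tau e\in E]-\mathbf 1[\sigma e\in E]\big),$$

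only pairs that meet the $j$ differing users contribute. With $E_0$ in place of $E$, the sum is at least $jn_0/40$. Holes affect at most $3jQ$ terms, so $c_\sigma-c_\tau\ge jn_0/50$.

The variable $Z_\sigma-Z_\tau$ has mean $c_\tau-c_\sigma$. It depends on at most $3jn_0$ independent indicators, each with bounded influence. Hence $\Pr(Z_\sigma\ge Z_\tau)\le e^{-\Omega(jn_0)}$. By a union bound, with probability $1-e^{-\Omega(n_0)}$ every $\sigma\notin\Gamma^L$ scores strictly less than some element of $\Gamma^L$.

On $\Gamma^L$ the score is additive over blocks. Outside the exceptional event, failure therefore implies $Z_{(i,g)}\ge0$ for some $i$ and some $g\ne0$.

*(i) and (ii).* Let $W_{i,g}=\sum a_eb_{ge}$, summed over the edges $e$ of block $i$ with $ge\in E$. A nonzero translation moves every edge of its block. So, by (1),

$$Z_{(i,g)}=-c_{(i,g)}+W_{i,g}-W_{i,0}+(\text{linear terms}).$$

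There are $O(R)$ linear terms, and they are independent, bounded and centered. Their sum is at most $R^{2/3}$ for all $(i,g)$, except with probability $e^{-\Omega(Q)}$. For fixed $x>0$, Bernstein's inequality gives

$$\Pr(\pm W_{i,g}\ge xvR)\le Q^{-x^2+o(1)},\qquad\Pr(W_{i,g}-W_{i,0}\ge xvR)\le Q^{-x^2/2+o(1)}.$$

The first sum has independent terms and variance $(1+o(1))v^2m$. The second has independent terms after grouping by $\{e,ge\}$, and twice that variance.

For (i), write $\theta=(1+3x)v$. Failure requires $W_{i,g}\ge(1+x)vR$ or $-W_{i,0}\ge xvR$ for some $(i,g)$. This has probability at most $LQ^{-x^2+o(1)}$, so $\gamma_0=\min\{1,x^2/2\}$ suffices.

For (ii), choose $2<x<\theta/v$. The second tail bound gives failure probability at most $Q^{2-x^2/2+o(1)}$.

*(iii).* Let $i$ be the block, and choose $\theta'<v_0<v$. For $g\ne0$, $N^*_{(i,g)}$ is a common centered term plus a sum of $(1+o(1))m$ signs. These $Q-1$ sums are independent because $\Gamma$ acts freely on edges.

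By (3), their maximum a.a.s. exceeds $xR$ for each fixed $x<1$. Its negative part has expectation $O(\sqrt m)=o(R)$. Thus

$$\mathbb E\max_{g\ne0}\big(v_0N^*_{(i,g)}-c_{(i,g)}\big)\ge(v_0-\theta'-o(1))R.$$

Theorem 1 gives $\mathbb E\max_{g\ne0}Z_{(i,g)}=\Omega(R)$. Since $R/\sqrt m\to\infty$, Lemma 3 shows that this maximum is a.a.s. positive.

*(iv).* If $\sigma$ is an automorphism of order two, replacing $(B_e)$ by $(B_{\sigma e})$ preserves the law of $(A,B)$ and negates $Z_\sigma$. So $\Pr(Z_\sigma\ge0)\ge1/2$. Each symmetrically thinned block supplies such an automorphism, and different blocks give independent events. □

**Lemma 5.** *Let $q\in\{Q-1,Q\}$ and fix $\zeta\in(0,1/2)$. Suppose that each of $\mathcal L_1,\dots,\mathcal L_q$ is a product of independent factors $1+y$, where $\mathbb Ey=0$, $|y|=o(1)$ uniformly, and $\sum\mathbb Ey^2\le(2-4\zeta)\ln Q$. Suppose also that $\mathbb E[\mathcal L_i\mathcal L_j]\le1+1/Q$ for $i\ne j$. Then*

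$$\mathbb E\Big|\frac1q\sum_i\mathcal L_i-1\Big|\le Q^{-\Omega(1)}.$$

*Proof.* Taylor's formula gives $\mathbb E(1+y)^{1+\zeta}=1+(1+o(1))\zeta(1+\zeta)\mathbb Ey^2/2$. Therefore

$$\mathbb E\big[\mathcal L_i\,\mathbf 1[\mathcal L_i>Q^{1-\zeta}]\big]\le Q^{-\zeta(1-\zeta)}\,\mathbb E\mathcal L_i^{1+\zeta}\le Q^{-2\zeta^3+o(1)}.$$

Replace each $\mathcal L_i$ by $\mathcal L_i\mathbf 1[\mathcal L_i\le Q^{1-\zeta}]$. This changes the average by at most $Q^{-\zeta^3}$ in $L^1$. The new average has mean in $[1-Q^{-\zeta^3},1]$ and second moment at most $1+1/Q+Q^{1-\zeta}/q$. Its variance is thus at most $Q^{-\Omega(1)}$. □

***Proof of Theorem 4:*** Let $v=\lambda^{-1/2}$. Averaged over $G_1$, the indicators $(O_e)_{e\in E_0}$ are independent with mean $q_0=r(1-p)$. All likelihood ratios below are taken with respect to this law.

*Case 1: $\omega(r)<\sqrt{2\lambda}$.* Use the hidden symmetry construction. Choose $\theta>v$ with $\omega(r)\theta<\sqrt2$. Then choose $\eta$ so small that the noise levels at all three auxiliary rates are below $\theta$.

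Consider one block of $G_2$, and condition on its translation $h$. The pairs $(O_e,O_{he})$ are independent of each other. Each has marginals $q_0$ and correlation

$$\varrho=\frac{r^2p(1-p)}{q_0(1-q_0)}=(1+o(1))\,\omega(r)p.$$

With $z_e=(O_e-q_0)/\sqrt{q_0(1-q_0)}$, the likelihood ratio of the block is

$$\mathcal L_h=\prod_{\{e,he\}}(1+\varrho z_ez_{he}).$$

The sum of second moments in Lemma 5 is

$$(1+o(1))\frac m2\varrho^2=(\omega(r)^2\theta^2+o(1))\ln Q,$$

and $\omega(r)^2\theta^2<2$. For $h\ne h'$, the two pairings split the scaffold edges of the block into four-cycles. In the expansion over one cycle, only the empty and full products have nonzero mean. Hence

$$\mathbb E[\mathcal L_h\mathcal L_{h'}]=(1+\varrho^4)^{(1+o(1))m/4}=1+O(\ln^2Q/m).$$

Lemma 5 bounds the total variation distance in one block by $Q^{-\Omega(1)}$. The blocks are independent, so the overall distance is at most $LQ^{-\Omega(1)}$. Take $L=\lfloor Q^{\gamma_1}\rfloor$, with $\gamma_1>0$ so small that this is $o(1)$ and Lemma 2(i) applies. This proves (i).

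Since $n\le Q^4$, a sufficiently small $\gamma$ ensures $|S|=o(L)$. Lemma 2(i) and (iv) then give the failure bounds in (ii), after decreasing $\gamma$ if necessary. Typical networks have minimum degree at least $n_0/3\ge n^{3/4}/3$.

For (iii), apply the chosen translation in every seedless block. This is an automorphism of order two that fixes the seeds and moves $n-o(n)$ users. Composing the pseudonym assignment with it leaves the law of the attacker's observations unchanged. A moved user and its image therefore have equal posterior probability of holding any given pseudonym.

*Case 2: $\sqrt{2\lambda}\le\omega(r)<\lambda$.* Use the hidden weak block construction. Since $\omega(r)v^2<1$, we can choose $\theta>2v$ and $0<\theta'<v$ with

$$\omega(r)(\theta-\theta')^2<1.$$

Choose $\eta$ so small that all three noise levels lie in $(\theta',\theta/2)$.

The likelihood ratio is $Q^{-1}\sum_i\mathcal L_i$, where $\mathcal L_i$ is the ratio when block $i$ is the weak one. The $\mathcal L_i$ depend on disjoint blocks, so $\mathbb E[\mathcal L_i\mathcal L_j]=1$ for $i\ne j$.

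In the weak block, each indicator has mean $q_1=r(1-\theta'R/m)$. The sum of second moments is

$$(1+o(1))\,m\,\frac{(q_1-q_0)^2}{q_0(1-q_0)}=\big(2\omega(r)(\theta-\theta')^2+o(1)\big)\ln Q.$$

Lemma 5 gives (i). For small $\gamma$ we have $|S|=o(Q)$, so the weak block is a.a.s. seedless. Lemma 2(ii) and (iii) give the failure bounds in (ii), and the degree bound follows as in Case 1. □
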